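# Coresets of Asymptotically Minimum Size via Approximate Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(k,\varepsilon)$-coreset is a weighted subset of a point set that preserves, up to a factor $1\pm\varepsilon$, the sum of squared distances to every $k$-dimensional subspace. Yang, Chowdhury and Drineas obtained coresets of size $O(k\ln k/\varepsilon^2)$ by independent sampling, and the best known bound is $O(k/\varepsilon^2)$. We show that the minimum worst-case size is $(1+o(1))\,k/\varepsilon^2$ whenever $k\varepsilon^2\to0$, and we attain it in deterministic polynomial time. This range is essentially the largest possible: if $\varepsilon\to0$ and $k\varepsilon^2\to\infty$, the leading constant is at least $3/2$. We also determine how many rows the sampler of Yang, Chowdhury and Drineas must draw when weights are chosen after sampling. For failure probability $\delta$, the answer is $\Theta(k/\varepsilon^2+k\ln(k/\delta)/\varepsilon)$, so the logarithm does not multiply $k/\varepsilon^2$.

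## 1 Introduction

Many optimization problems on a large point set can be solved approximately on a small weighted subset of it, called a coreset. The size of the subset governs the cost of all later computation, so one would like to know exactly how small it can be.

We study this question for the objective of principal component analysis. The input is a matrix $A\in\mathbb R^{n\times d}$ whose rows are the points. We use the definition of [9], in the form given in [20].

**Definition 1.** Let $1\le k<d$ and $\varepsilon>0$, and let $W\in\mathbb R^{n\times n}$ be diagonal and non-negative. We call $WA$ a *$(k,\varepsilon)$-coreset* of $A$ if every $X\in\mathbb R^{d\times(d-k)}$ with $X^TX=I$ satisfies

$$\big|\,\|WAX\|_F^2-\|AX\|_F^2\,\big|\le\varepsilon\|AX\|_F^2 .$$

Its *size* is the number of non-zero entries of $W$.

Let $c^*(k,\varepsilon)$ be the least $c$ such that every matrix, whatever $n$ and $d$ are, has a $(k,\varepsilon)$-coreset of size at most $c$.

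### 1.1 Our Contributions

We make three contributions. First, we prove a structural result that reduces coreset construction to approximate matrix multiplication with asymptotically no loss (Theorem 1). Second, we derive from it an algorithm whose output size is optimal *including the leading constant* when $k\varepsilon^2\to0$ (Theorems 2 and 3). Third, we give a tight analysis of the sampler of [20] under the best choice of weights (Theorem 4). All implied constants are absolute.

Let $A_\ell=U_\ell\Sigma_\ell V_\ell^T$ be the rank-$\ell$ truncated singular value decomposition (SVD) of $A$, and let $\mathrm{OPT}=\|A-A_k\|_F^2$. For $k<\ell<\operatorname{rank}(A)$, define

$$S=\Sigma_\ell^2+\lambda I,\qquad H=U_\ell\Sigma_\ell S^{-1/2},\qquad F=A-A_\ell, \tag{1}$$

where $\lambda>0$ is the unique number for which $\|H\|_F^2=k$.

**Theorem 1.** *Suppose that a non-negative diagonal matrix $W$ satisfies*

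$$H^TW^2H=H^TH,\qquad \|WF\|_F^2=\|F\|_F^2, \tag{2}$$

$$\|H^TW^2F\|_F\le\varepsilon_1\|F\|_F, \tag{3}$$

$$\|F^TW^2F-F^TF\|_2\le\varepsilon_2\,\mathrm{OPT}/k. \tag{4}$$

*Then $WA$ is a $\big(k,\frac{\ell}{\ell-k}\varepsilon_1+\varepsilon_2\big)$-coreset of $A$.*

We will take $\ell$ to be a large multiple of $k$. Only Eq. (3) then contributes to the leading term of the size.

**Theorem 2.** *For every $A$, $k$ and $0<\varepsilon\le1$, a deterministic polynomial-time algorithm constructs a $(k,\varepsilon)$-coreset of size at most*

$$\Big(1+O\big((k\varepsilon^2)^{1/22}\big)\Big)\frac{k}{\varepsilon^2}.$$

**Theorem 3.** *For every $k\ge1$ and $0<\varepsilon<1$,*

$$c^*(k,\varepsilon)\ge(1-4\varepsilon)\frac{k}{\varepsilon^2}\qquad\text{and}\qquad c^*(k,\varepsilon)\ge\Big(\frac32-O\Big(\varepsilon+\frac1{k\varepsilon^2}\Big)\Big)\frac{k}{\varepsilon^2}.$$

Together these give $c^*(k,\varepsilon)=(1+o(1))\,k/\varepsilon^2$ as $k\varepsilon^2\to0$. In particular, this holds for every fixed $k$ as $\varepsilon\to0$. We have not optimized the exponent $1/22$.

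The sampler of [20] starts from a decomposition $A=ZZ^TA+E$, where $Z\in\mathbb R^{n\times k}$ and $Z^TZ=I$. We assume $\|E\|_F^2\le4\,\mathrm{OPT}$. Row $i$ is kept independently with probability

$$p_i=\min\{c\tilde p_i,1\},\qquad \tilde p_i=\frac{\|Z_{i*}\|_2^2}{2k}+\frac{\|E_{i*}\|_2^2}{2\|E\|_F^2}, \tag{5}$$

so at most $c$ rows are kept in expectation. If $E=0$, all terms involving $E$ are omitted, here and below. In [20], a kept row receives the weight $W_{ii}^2=1/p_i$.

**Theorem 4.** *Let $0<\varepsilon,\delta\le1/8$. There is an absolute constant $C$ such that if*

$$c\ge C\Big(\frac{k}{\varepsilon^2}+\frac{k\ln(k/\delta)}{\varepsilon}\Big), \tag{6}$$

*then with probability at least $1-\delta$ the kept rows form a $(k,\varepsilon)$-coreset under weights $W_{ii}^2\in[\frac1{2p_i},\frac3{2p_i}]$ computed by a semidefinite program. For the probabilities in Eq. (5), both terms of Eq. (6) are necessary in the worst case, up to a constant factor, even with arbitrary non-negative weights.*

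Thus independent sampling already reaches the optimal order $k/\varepsilon^2$ when $\varepsilon\le1/\ln(k/\delta)$.

### 1.2 Related Work

Feldman, Volkov and Rus [9] gave coresets of size $O(k^2/\varepsilon^2)$. The bound proved in [20] is $O(k\ln(k/\delta)/\varepsilon^2+k/(\delta\varepsilon^2))$, and sampling by ridge leverage scores [1, 5] gives $O(k\ln(k/\delta)/\varepsilon^2)$. The closest result to Theorem 2 is the deterministic $O(k/\varepsilon^2)$ bound of Cohen, Elder, Musco, Musco and Persu [4]. It has an unspecified constant and builds on Batson, Spielman and Srivastava [2], whose bound for the case $d=k+1$ is about $4(k+1)/\varepsilon^2$. A lower bound of order $k/\varepsilon^2$ for $\varepsilon=\Omega(k^{-1/2})$ follows from [2], as noted in [19]. Since the order in [4] is optimal, the improvement in Theorem 2 lies in the leading constant, which to our knowledge had not been determined. Other work treats summaries that are not subsets [8], $\ell_p$ costs [14] and data streams [19].

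Our deterministic algorithm is a rounding walk in the tradition of Beck and Fiala [3]. Walks guided by spectral potentials appear in [17, 15, 11], and spectral sparsification under exact linear constraints appears in [11, 10]. Our potential is a weighted form of the barrier of [2], as in [6]. We show that these guarantees can be combined with the Euclidean bound of Maurey's approximate Carathéodory theorem [16] while keeping its sharp constant. Theorem 1 carries that constant over to coresets.

Adjusting weights after sampling is called calibration in survey statistics [7]. The main step toward Theorem 4 is Lemma 10. It can be viewed as an $\ell_\infty$ counterpart of a theorem of Reis and Rothvoss [17], which places a Gaussian vector at small Euclidean distance from the vectors of low matrix discrepancy. We also use offset symmetrization [13] and the contraction principle [12].

## 2 Preliminaries

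We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, and set $w_i=W_{ii}^2$ and $\Omega=W^2-I$. For $X$ as in Definition 1, $P=I-XX^T$ is a projection of rank $k$. We have $\|AX\|_F^2\ge\mathrm{OPT}$ and

$$\|WAX\|_F^2-\|AX\|_F^2=\operatorname{tr}\big(A^T\Omega A(I-P)\big).$$

Running times assume exact real arithmetic and exact SVDs.

**Proposition 5** ([6, Section 4]). *Given a matrix $B$, $k\ge1$ and $0<\theta<1/2$, a deterministic polynomial-time algorithm finds a diagonal $W$ with $O(k/\theta^2)$ non-zero entries such that $\|B^T\Omega B\|_2\le\theta(\|B\|_2^2+\|B\|_F^2/k)$.*

The next lemma is a variant of the reductions in [4, 20]. With $Z$ and $E$ as in Eq. (5), let $T=\|E\|_F^2$, $K=E^TE+(T/k)I$ and $\nu_i=\|E_{i*}\|_2/\sqrt T$. Define

$$B=\tfrac1{\sqrt2}\,[\,Z,\ EK^{-1/2},\ \nu\,]. \tag{7}$$

**Lemma 6.** *We have $\|B\|_2\le1$ and $\|B_{i*}\|_2^2\le2k\tilde p_i$. If $\|B^T\Omega B\|_2\le\theta$, then $WA$ is a $(k,38\theta)$-coreset.*

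*Proof.* The first two claims follow from $Z^TE=0$, $\|\nu\|_2=1$ and the definition of $K$.

For the last claim, write $AX=ZY+EX$, where $\|Y\|_F\le\|AX\|_F$. The matrices $Z^T\Omega Z$, $\nu^T\Omega\nu$, $K^{-1/2}E^T\Omega EK^{-1/2}$ and $N=Z^T\Omega EK^{-1/2}$ all have spectral norm at most $2\theta$. As $N$ has $k$ rows,

$$\|Z^T\Omega E\|_F^2=\|NE^T\|_F^2+(T/k)\|N\|_F^2\le8\theta^2T.$$

Also $|\operatorname{tr}(E^T\Omega E(I-P))|\le2\theta T+2\theta\operatorname{tr}(KP)\le6\theta T$. The total error is therefore at most $2\theta\|Y\|_F^2+2\theta\sqrt{8T}\,\|Y\|_F+6\theta T$. Since $T\le4\|AX\|_F^2$, this is at most $38\theta\|AX\|_F^2$. ∎

Proposition 5 and Lemma 6 recover the bound of [4].

**Corollary 7.** *For an absolute constant $C_1\ge1$ and every $0<\varepsilon\le1$, a $(k,\varepsilon)$-coreset of size at most $C_1k/\varepsilon^2$ can be found in deterministic polynomial time.*

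## 3 Proof of the Structural Result (Theorem 1)

We have $A=HS^{1/2}V_\ell^T+F$, with $H^TF=0$ and $FV_\ell=0$. Put $G=H^T\Omega F=H^TW^2F$, so that $GV_\ell=0$. Eq. (2) says that $H^T\Omega H=0$ and $\operatorname{tr}(F^T\Omega F)=0$. Expanding the error gives

$$\big|\operatorname{tr}\big(A^T\Omega A(I-P)\big)\big|\le\underbrace{2\big|\operatorname{tr}(GPV_\ell S^{1/2})\big|}_{\Delta_1}+\underbrace{\big|\operatorname{tr}(F^T\Omega FP)\big|}_{\Delta_2}.$$

**Bounding $\Delta_1$.** Let $Q=I-V_\ell^TPV_\ell$. Since $G=G(I-V_\ell V_\ell^T)$, the Cauchy–Schwarz inequality gives

$$\Delta_1\le2\|G\|_F\,\big\|(I-V_\ell V_\ell^T)PV_\ell S^{1/2}\big\|_F=2\|G\|_F\sqrt{\operatorname{tr}\big(S(Q-Q^2)\big)}.$$

The choice of $\lambda$ gives $\lambda\operatorname{tr}(S^{-1})=\ell-k\le\operatorname{tr}Q$. Hence

$$0\le\|S^{1/2}Q-\lambda S^{-1/2}\|_F^2=\operatorname{tr}(SQ^2)-2\lambda\operatorname{tr}Q+\lambda^2\operatorname{tr}(S^{-1})\le\operatorname{tr}(SQ^2)-\lambda\operatorname{tr}Q.$$

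It follows that

$$\operatorname{tr}\big(S(Q-Q^2)\big)\le\operatorname{tr}\big((S-\lambda I)Q\big)=\operatorname{tr}(\Sigma_\ell^2Q)=\|A_\ell X\|_F^2.$$

By Eq. (3),

$$\Delta_1\le2\varepsilon_1\|F\|_F\|A_\ell X\|_F\le\varepsilon_1\big(\|F\|_F^2+\|A_\ell X\|_F^2\big)=\varepsilon_1\big(\|AX\|_F^2+\|FP\|_F^2\big).$$

Finally, $\|FP\|_F^2\le k\|F\|_2^2$, and

$$\|F\|_2^2=\sigma_{\ell+1}^2\le\mathrm{OPT}/(\ell-k). \tag{8}$$

Therefore $\Delta_1\le\frac{\ell}{\ell-k}\varepsilon_1\|AX\|_F^2$.

**Bounding $\Delta_2$.** Since $P$ is a projection of rank $k$, Eq. (4) gives $\Delta_2\le\varepsilon_2\mathrm{OPT}\le\varepsilon_2\|AX\|_F^2$.

**Final step.** Adding the two bounds proves Theorem 1. ∎

## 4 A Deterministic Algorithm for Coreset Construction

Algorithm 1 assigns a fractional multiplicity to each row. It then rounds almost all multiplicities to integers while maintaining the conditions of Theorem 1. The rounding procedure is Lemma 9 in Appendix A.

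> **Algorithm 1: Coreset Construction by Rounding**
>
> **Input:** $A$, $k$, $\varepsilon$, and $0<\gamma\le1$ with $28k\varepsilon^2\le\gamma^{22}$.
> **Output:** Non-negative weights on the rows of $A$.
>
> 1. Set $m=k/\varepsilon^2$, $\ell=k+\lceil k/\gamma^{10}\rceil$ and $r=\lceil\gamma m\rceil$.
> 2. Replace $A$ by the non-zero rows of a $(k,\gamma\varepsilon)$-coreset from Corollary 7. Pad with zero rows so that $n=\lceil C_1m/\gamma^2\rceil$.
> 3. If $\operatorname{rank}(A)\le\ell$, use Carathéodory's theorem to find $W$ with $A^TW^2A=A^TA$ and at most $\ell(\ell+1)/2$ non-zero entries. Go to Step 6.
> 4. Compute $H$ and $F$ by Eq. (1), and set $\pi_i=\dfrac{\|H_{i*}\|_2^2}{2k}+\dfrac{\|F_{i*}\|_2^2}{2\|F\|_F^2}+\dfrac\gamma n$.
> 5. Round $x^0=m\pi$ to $x$ by Lemma 9, using the vectors in Eq. (9) and the constraints in Eq. (2), where $w_i=x_i/x_i^0$.
> 6. Multiply these weights by those of Step 2 and return the result.

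The following is a more detailed form of Theorem 2.

**Theorem 8.** *Algorithm 1 runs in polynomial time and returns a $(k,(1+C_2\gamma)\varepsilon)$-coreset of size at most $(1+7\gamma)k/\varepsilon^2$, where $C_2$ is an absolute constant.*

To deduce Theorem 2, use Corollary 7 if $28k\varepsilon^2>1$. Otherwise, take $\gamma=(28k\varepsilon^2)^{1/22}$ and run Algorithm 1 with accuracy parameter $\varepsilon/(1+C_2\gamma)$.

**Proof of Theorem 8.** Here $A$ and $\mathrm{OPT}$ refer to the matrix produced by Step 2. Eq. (2) consists of $q=\ell(\ell+1)/2+1$ homogeneous linear equations in $x-x^0$. Since $\ell\le3k/\gamma^{10}$,

$$\frac{2(q+4)}{\gamma}\le\frac{28k^2}{\gamma^{21}}\le\gamma m\le r.$$

In particular, if Step 3 applies, it keeps at most $m$ rows and adds no error. Otherwise, define

$$\phi_i=\frac{H_{i*}^TF_{i*}}{\sqrt k\,\|F\|_F\,\pi_i},\qquad g_i=\frac{F_{i*}^T}{\sqrt{2\,\mathrm{OPT}\,\pi_i}}, \tag{9}$$

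where $\phi_i$ is regarded as a vector with the Frobenius norm. The AM–GM inequality gives $\|\phi_i\|\le1$, and $\|F\|_F^2\le\mathrm{OPT}$ gives $\|g_i\|\le1$. By Eq. (8) and $\pi_i\ge\gamma/n$,

$$\sum_ig_ig_i^T\preceq\sigma I,\qquad\text{where }\sigma=\frac{n}{2\gamma(\ell-k)}\ge1 .$$

So Lemma 9 applies, with total mass $m_0=(1+\gamma)m$. The size of the output is at most $m_0+3r\le(1+7\gamma)m$.

For Eq. (3), the lemma gives

$$\|H^T\Omega F\|_F=\frac{\sqrt k\,\|F\|_F}{m}\Big\|\sum_i(x_i-x_i^0)\phi_i\Big\|\le(1+\gamma)^{3/2}\varepsilon\|F\|_F.$$

For Eq. (4), we use $m_0\le2m$, $\sqrt{mk}=k/\varepsilon$ and $n=O(m/\gamma^2)$ to get

$$\|F^T\Omega F\|_2=\frac{2\,\mathrm{OPT}}{m}\Big\|\sum_i(x_i-x_i^0)g_ig_i^T\Big\|_2\le\frac{2\,\mathrm{OPT}}{m}\cdot\frac{23\,n}{\gamma^2\sqrt{m(\ell-k)}}=O(\gamma\varepsilon)\frac{\mathrm{OPT}}k.$$

Since $\ell/(\ell-k)\le1+\gamma$, Theorem 1 gives relative error $(1+O(\gamma))\varepsilon$. Composing with Step 2 adds $O(\gamma\varepsilon)$. ∎

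## 5 A Randomized Algorithm for Coreset Construction

> **Algorithm 2: Independent Sampling with Reweighting**
>
> **Input:** $A$, a decomposition $A=ZZ^TA+E$, and $c$.
> **Output:** A diagonal $W$ supported on the sampled rows.
>
> 1. Keep each row independently with the probability $p_i$ of Eq. (5).
> 2. Form $B$ by Eq. (7).
> 3. Minimize $\|B^T(\operatorname{diag}(w)-I)B\|_2$ subject to $w_i\in[\frac1{2p_i},\frac3{2p_i}]$ for kept rows and $w_i=0$ for the others.
> 4. Return $W=\operatorname{diag}(w)^{1/2}$.

**Proof of the upper bound in Theorem 4.** Let $\eta=2k/c$. By Lemma 6, $\|B\|_2\le1$, and $\|B_{i*}\|_2^2\le\eta p_i$ whenever $p_i<1$. By Lemma 11 in Appendix B, with probability at least $1-\delta$ the minimum in Step 3 is at most

$$46\sqrt{\frac{2k}c}+\frac{1024\,k}{c}\ln\frac{100(c+1)}\delta.$$

This expression decreases in $c$, so we may assume equality in Eq. (6). The logarithm is then $O(\ln C+\ln(k/\delta)+1/\varepsilon)$. Hence the expression is at most $\varepsilon/38$ for large $C$, and Lemma 6 completes the proof. ∎

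## 6 Lower Bounds

**Proof of Theorem 3.** The construction extends the simplex example for the approximate Carathéodory theorem. Put $m=c^*(k,\varepsilon)$. Let $Z\in\mathbb R^{n\times k}$ have orthonormal columns and rows $z_i^T$ with $\|z_i\|^2=k/n$. For $\Lambda>0$ and $Y\in\mathbb R^{k\times n}$, let

$$A_\Lambda=[\,\Lambda Z,\ I_n\,],\qquad X_\Lambda=\begin{bmatrix}-Y/\Lambda\\ I_n\end{bmatrix}\big(I+Y^TY/\Lambda^2\big)^{-1/2}.$$

Then $X_\Lambda$ has orthonormal columns, and $A_\Lambda X_\Lambda\to I-ZY$ as $\Lambda\to\infty$.

Take a coreset of size at most $m$ for each $A_\Lambda$. The choice $Y=0$ shows that its weights sum to $(1\pm\varepsilon)n$. A subsequence of the weight vectors therefore converges. The limit $w$ has at most $m$ non-zero entries and satisfies

$$\big|\operatorname{tr}\big((I-ZY)^T\Omega(I-ZY)\big)\big|\le\varepsilon\|I-ZY\|_F^2\quad\text{for all }Y. \tag{10}$$

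Let $D=Z^T\Omega Z$. Taking $Y$ large shows that $\|D\|_2\le\varepsilon$. We may assume strict inequality, by increasing $\varepsilon$ slightly in Eq. (10) and passing to the limit at the end. Optimizing each side of Eq. (10) over $Y$ gives

$$\sum_i(w_i-1\mp\varepsilon)^2\,z_i^T(\varepsilon I\mp D)^{-1}z_i\le\varepsilon n\mp\operatorname{tr}\Omega .$$

Put $v_i=\max\{w_i-2,0\}$. Adding the two inequalities yields $\sum_iv_i^2\,z_i^T(\varepsilon^2I-D^2)^{-1}z_i\le n$.

Now let $b_i=z_i^T(\varepsilon^2I-D^2)z_i>0$. By Cauchy–Schwarz, $z_i^T(\varepsilon^2I-D^2)^{-1}z_i\ge(k/n)^2/b_i$, so $\sum_iv_i^2/b_i\le n^3/k^2$. We also have

$$\sum_iv_ib_i\le\sum_iw_ib_i=\operatorname{tr}\big((I+D)(\varepsilon^2I-D^2)\big)\le(1+\varepsilon)\big(k\varepsilon^2-\|D\|_F^2\big).$$

Further, $\sum_iv_i\ge\alpha n$ with $\alpha=1-\varepsilon-2m/n$. Hölder's inequality gives $(\sum v_i)^3\le m(\sum v_i^2/b_i)(\sum v_ib_i)$. So, provided $\alpha>0$,

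$$\frac{m\varepsilon^2}{k}\ge\frac{\alpha^3}{1+\varepsilon}+\frac{m\|D\|_F^2}{k^2}. \tag{11}$$

**First bound.** Let $Z$ consist of $n/k$ stacked copies of $\sqrt{k/n}\,I_k$, and let $n\to\infty$. Eq. (11) gives $m\varepsilon^2/k\ge(1-\varepsilon)^3/(1+\varepsilon)\ge1-4\varepsilon$.

**Second bound.** Let $N$ be the signed edge–vertex incidence matrix of the complete graph on $k+1$ vertices, so $n=k(k+1)/2$. Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$, and take $Z=NU/\sqrt{k+1}$.

We may assume $m\le2k/\varepsilon^2$, so that $\alpha\ge1-\varepsilon-8/(k\varepsilon^2)$. We may also assume that this quantity is positive, since the claim is otherwise vacuous. Each number $1-w_i$ occurs twice off the diagonal of $N^T\Omega N$, so

$$\|D\|_F^2=\frac{\|N^T\Omega N\|_F^2}{(k+1)^2}\ge\frac{2\sum_iv_i^2}{(k+1)^2}\ge\frac{2\alpha^2n^2}{m(k+1)^2}=\frac{\alpha^2k^2}{2m}.$$

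Eq. (11) now gives $m\varepsilon^2/k\ge\alpha^3/(1+\varepsilon)+\alpha^2/2$, which proves the claim. ∎

**Proof of the lower bound in Theorem 4.** Theorem 3 and Markov's inequality show that $c=\Omega(k/\varepsilon^2)$ is necessary.

For the second term, suppose that $c\le k\ln(k/\delta)/(12\varepsilon)$. Let $d=k+1$ and choose $\lfloor d/2\rfloor\ge k/2$ disjoint pairs of coordinates. The rows of $A$ are the $d$ standard basis vectors together with, for each pair $\{a,b\}$, a group of $s=\lceil\ln(k/\delta)\rceil$ copies of $\sqrt{2\varepsilon/s}\,(e_a+e_b)$.

Every coreset must use a row from each group. Otherwise $\|WAx\|^2$ takes the same value at the two vectors $x=(e_a\pm e_b)/\sqrt2$, while $\|Ax\|^2$ equals $1+4\varepsilon$ and $1$ there. This is impossible because $(1-\varepsilon)(1+4\varepsilon)>1+\varepsilon$.

Take $Z=U_k$. The last right singular vector is orthogonal to every $e_a+e_b$. Rows in the groups therefore have $E_{i*}=0$ and $\tilde p_i\le2\varepsilon/(ks)$. Each group is missed, independently, with probability at least

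$$\Big(1-\frac{2c\varepsilon}{ks}\Big)^s\ge e^{-4c\varepsilon/k}\ge(\delta/k)^{1/3}\ge\frac{4\delta}k.$$

The success probability is thus at most $e^{-2\delta}<1-\delta$. ∎

## 7 Conclusion

We showed that the minimum size of a $(k,\varepsilon)$-coreset is asymptotic to $k/\varepsilon^2$ when $\varepsilon\ll k^{-1/2}$, and is larger by a constant factor when $k^{-1/2}\ll\varepsilon\ll1$. We also found the order of the sample size needed by the sampler of [20] when its weights are optimized. Our results do not identify the second-order term, or the leading constant when $k\varepsilon^2$ is bounded away from zero.

## References

[1] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NIPS*, 2015.

[2] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

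[4] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.

[5] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.

[6] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016. arXiv:1507.02268.

[7] J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 1992.

[8] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data. *SODA*, 2013.

[9] D. Feldman, M. Volkov, and D. Rus. Dimensionality reduction of massive sparse datasets using coresets. *NIPS*, 2016.

[10] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

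[11] L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[14] H. Lin, V. Mirrokni, and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

[15] L. Pesenti and A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[17] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

[18] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

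[19] L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

[20] J. Yang, A. Chowdhury, and P. Drineas. Coreset construction via randomized matrix multiplication. Preprint, 2017.

## Appendix A Matrix Multiplication by Rounding

**Lemma 9.** *Let $x^0\in\mathbb R_{\ge0}^n$ have $\sum_ix_i^0=m_0>0$. Let $\phi_i$ and $g_i$ be vectors of Euclidean norm at most one, with $\sum_ig_ig_i^T\preceq\sigma I$ for some $\sigma\ge1$. Let $L\in\mathbb R^{q\times n}$, let $0<\gamma\le1$, and let $r\ge2(q+4)/\gamma$ be an integer. A deterministic polynomial-time algorithm finds $x\ge0$ with at most $m_0+3r$ non-zero entries such that $Lx=Lx^0$ and*

$$\Big\|\sum_i(x_i-x_i^0)\phi_i\Big\|\le(1+\gamma)\sqrt{m_0},\qquad \Big\|\sum_i(x_i-x_i^0)g_ig_i^T\Big\|_2\le\frac{23}{r}\sqrt{\frac{nm_0\sigma}{\gamma}}.$$

*Proof.* The $g_i$ span at most $n$ dimensions, so we may assume $g_i\in\mathbb R^n$. Let

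$$G_i=\operatorname{diag}(g_ig_i^T,-g_ig_i^T),\qquad|G_i|=\operatorname{diag}(g_ig_i^T,g_ig_i^T),\qquad M=I+\sum_i|G_i|,$$

so that $\operatorname{tr}M\le4n$. Set

$$\Phi=r\sqrt{\frac{\gamma n}{8\sigma m_0}},\qquad\beta=\frac{32\Phi\sigma}{\gamma r^2},\qquad s_0=\min\Big\{\frac1{2\Phi},\frac1{\sqrt{8\beta\Phi}}\Big\}.$$

Start from $x=x^0$ and $u=4n/\Phi$. We keep each $z_i=x_i-\lfloor x_i^0\rfloor$ in $[0,1]$ and maintain

$$R=\Big(uI-\sum_i(x_i-x_i^0)G_i\Big)^{-1}\succ0,\qquad\operatorname{tr}(MR)\le\Phi. \tag{12}$$

This holds initially, and it implies $\|R\|_2\le\Phi$. While at least $3r$ coordinates of $x$ are non-integral, we take the following step.

**Choosing a direction.** Let $\tau_i=\operatorname{tr}(R|G_i|)$ and $\rho_i=\operatorname{tr}(RMR|G_i|)$. Then $\sum_i\tau_i\le\Phi$ and $\sum_i\rho_i\le\sigma\operatorname{tr}(MR^2)$. So there is a set $J$ of $r$ non-integral coordinates on which $\tau_i\le\Phi/r$ and $\rho_i\le\sigma\operatorname{tr}(MR^2)/r$.

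For $y$ supported on $J$, put $Y=\sum_iy_iG_i$ and consider the positive semidefinite forms

$$Q_1(y)=\Big\|\sum_iy_i\phi_i\Big\|^2,\qquad Q_2(y)=\operatorname{tr}(MRYRYR).$$

Since $R$ is block diagonal, $G_iRG_i\preceq\tau_i|G_i|$. Hence, for $i\in J$,

$$Q_2(e_i)\le\tau_i\rho_i\le\omega:=\Phi\sigma\operatorname{tr}(MR^2)/r^2.$$

The form $Q_1+\gamma Q_2/\omega$ therefore has trace at most $(1+\gamma)r$ on $\mathbb R^J$. Impose the $q+4$ linear conditions

$$Ly=0,\quad\sum_iy_i=0,\quad\sum_iz_iy_i=0,\quad\Big\langle\sum_i(x_i-x_i^0)\phi_i,\sum_iy_i\phi_i\Big\rangle=0,\quad\operatorname{tr}(MRYR)=0.$$

They leave a subspace of dimension at least $r(1-\gamma/2)\ge r/(1+\gamma)$. The smallest eigenvalue of the form on this subspace is at most $(1+\gamma)^2$. A corresponding unit eigenvector $y$ satisfies

$$Q_1(y)\le(1+\gamma)^2,\qquad Q_2(y)\le4\omega/\gamma.$$

**Taking the step.** Let $s$ be the largest number in $(0,s_0]$ with $z+sy\in[0,1]^n$. Replace $x$ by $x+sy$ and $u$ by $u+a$, where $a=\beta s^2$.

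To verify Eq. (12), let $\tilde Y=R^{1/2}YR^{1/2}$ and $N=s\tilde Y-aR$. We have $\|\tilde Y\|_2\le\sum_i|y_i|\tau_i\le\Phi$, so $N\preceq I/2$. The new resolvent $R^{1/2}(I-N)^{-1}R^{1/2}$ is thus positive definite. Moreover,

$$(I-N)^{-1}\preceq I+N+2N^2\preceq I+N+4s^2\tilde Y^2+4a^2R^2.$$

Using $\operatorname{tr}(MRYR)=0$ and $a\|R\|_2\le1/8$, we see that $\operatorname{tr}(MR)$ increases by at most

$$-a\operatorname{tr}(MR^2)+4s^2Q_2(y)+4a^2\operatorname{tr}(MR^3)\le-\frac a2\operatorname{tr}(MR^2)+\frac{16s^2\omega}\gamma=0.$$

**Termination.** Each step decreases $\sum_iz_i(1-z_i)$ by exactly $s^2$. This sum starts at no more than $m_0$, so the step lengths satisfy $\sum s^2\le m_0$. A step either makes a new coordinate integral or has length $s_0$. Since steps occur only if $r\le n$, there are at most $n+m_0/s_0^2=O(n^3)$ of them.

At the end, fewer than $3r$ coordinates are non-integral. Since $\sum_ix_i=m_0$, at most $m_0$ coordinates are positive integers. By the orthogonality condition,

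$$\Big\|\sum_i(x_i-x_i^0)\phi_i\Big\|^2=\sum_{\text{steps}}s^2Q_1(y)\le(1+\gamma)^2m_0.$$

Finally, $R\succ0$ bounds the spectral error by $u\le4n/\Phi+\beta m_0=\frac{16\sqrt2}{r}\sqrt{nm_0\sigma/\gamma}$. ∎

## Appendix B Randomized Matrix Multiplication with Reweighting

We use two standard facts.

* A continuous local martingale that starts at $0$ and has total quadratic variation at most $v$ reaches $a>0$ with probability at most $e^{-a^2/(2v)}$ [18].
* If a set has standard Gaussian measure at least $1/2$, then a standard Gaussian vector is at Euclidean distance more than $a$ from it with probability at most $e^{-a^2/2}$ [12].

**Lemma 10.** *Let $u_1,\dots,u_N$ satisfy $\|u_i\|^2\le\eta$ and $\|\sum_iu_iu_i^T\|_2\le s$, and let $\alpha>0$. With probability at least $1/2$, a standard Gaussian vector in $\mathbb R^N$ is within $\ell_\infty$ distance $\alpha$ of some $y$ with*

$$\Big\|\sum_iy_iu_iu_i^T\Big\|_2\le4\sqrt{\eta s}+\frac{4\eta\ln(8N)}\alpha.$$

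*Proof.* We may assume that the $u_i$ are non-zero and span the ambient space. Set

$$L=\ln(8N),\qquad\mu=\frac1{2L},\qquad\theta=\min\Big\{\sqrt{\frac\eta s},\frac\alpha{\sqrt2L}\Big\},\qquad b(t)=\frac{e\eta}\theta+\theta st.$$

For a time $t$ and a vector $y$, define

$$R^\pm=\Big(b(t)I\mp\sum_iy_iu_iu_i^T\Big)^{-1},\qquad\tau_i^\pm=u_i^TR^\pm u_i,\qquad K_{ij}^\pm=(u_i^TR^\pm u_j)^2.$$

The matrices $K^\pm$ are positive semidefinite when $R^\pm$ are. Let $K=K^++K^-$ and $Q=\mu(K+\mu I)^{-1}$, so that $0\prec Q\preceq I$.

Let $\beta_t$ be a standard Brownian motion in $\mathbb R^N$. Run $dy=Q\,d\beta$ from $y=0$ until $t=1$ or until some $\tau_i^\pm$ reaches $\theta$. Initially, $\tau_i^\pm\le\theta/e$. Before stopping, $\operatorname{tr}(R^\pm\sum_iu_iu_i^T)\le N\theta$. Hence $R^\pm$ remain positive definite and bounded, and the process is well defined.

**The process rarely stops early.** Fix an index $l$ and a sign, and write $r_{ij}=u_i^TR^\pm u_j$. Itô's formula gives

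$$d\tau_l^\pm=\pm(K^\pm Q\,d\beta)_l+\Big(\sum_{i,j}(Q^2)_{ij}\,r_{li}r_{ij}r_{jl}-\theta s\|R^\pm u_l\|^2\Big)dt.$$

The matrix $(r_{li}r_{ij}r_{jl})_{i,j}$ is positive semidefinite and $Q^2\preceq I$. The double sum is therefore at most $\sum_ir_{li}^2\tau_i^\pm\le\theta s\|R^\pm u_l\|^2$, so the drift is non-positive.

Since $Q^2\preceq Q\preceq\mu(K^\pm+\mu I)^{-1}$, the quadratic variation of $\tau_l^\pm$ grows at rate

$$(K^\pm Q^2K^\pm)_{ll}\le\mu K_{ll}^\pm=\mu(\tau_l^\pm)^2.$$

Thus the increase of $\ln\tau_l^\pm$ is bounded above by a martingale with quadratic variation at most $\mu$. It reaches $1$ with probability at most $e^{-1/(2\mu)}=e^{-L}$.

**The process stays close to $\beta$.** We have $\beta-y=\int(I-Q)\,d\beta$ and

$$(I-Q)^2=K^2(K+\mu I)^{-2}\preceq K/(4\mu).$$

As $K_{ll}\le2\theta^2$, each coordinate of $\beta-y$ has quadratic variation at most $\theta^2L\le\alpha^2/(2L)$. Its absolute value reaches $\alpha$ with probability at most $2e^{-L}$.

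By a union bound, with probability at least $1-4Ne^{-L}=1/2$ the process reaches time $1$ with $\|\beta_1-y\|_\infty\le\alpha$. In that case $R^\pm\succ0$, so $\|\sum_iy_iu_iu_i^T\|_2<b(1)\le4\sqrt{\eta s}+4\eta L/\alpha$. ∎

We now transfer this statement to Bernoulli sampling.

**Lemma 11.** *Let $\|B\|_2\le1$. Keep row $i$ independently with probability $p_i$, where $\sum_ip_i\le c$ and $\|B_{i*}\|_2^2\le\eta p_i$ whenever $p_i<1$. With probability at least $1-\delta$, there are weights $w_i\in[\frac1{2p_i},\frac3{2p_i}]$ on the kept rows, and $w_i=0$ on the others, such that*

$$\|B^T\Omega B\|_2\le46\sqrt\eta+512\,\eta\ln\frac{100(c+1)}\delta.$$

*Proof.* Rows with $p_i=1$ receive weight one, and rows with $p_i=0$ vanish. We discard both kinds. Let $u_i=B_{i*}^T/\sqrt{p_i}$, and let $\xi_i$ indicate that row $i$ is kept. Let $\mathcal F$ be the convex compact set of vectors $f=(u_i^TMu_i)_i$, where $M$ is symmetric with nuclear norm at most one. By the minimax theorem, the smallest achievable error is

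$$\Gamma=\min_{\|x\|_\infty\le1/2}\Big\|\sum_i\big(\xi_i(1+x_i)-p_i\big)u_iu_i^T\Big\|_2=\max_{f\in\mathcal F}\sum_i\Big((\xi_i-p_i)f_i-\tfrac12\xi_i|f_i|\Big).$$

We bound $\mathbb E\,e^{\kappa\Gamma}$ for $\kappa=1/(512\eta)$.

**Symmetrization.** With $h_i=f_i-|f_i|/4$, the $i$-th summand equals $(\xi_i-p_i)h_i-(\xi_i+p_i)|f_i|/4$. By Jensen's inequality, we may replace $p_i$ in this expression by an independent copy $\xi_i'$ of $\xi_i$. Exchanging $\xi_i$ and $\xi_i'$ at random then multiplies $h_i$ by an independent uniform sign $r_i$. Separating the terms in $\xi$ from those in $\xi'$ and using convexity, we obtain

$$\mathbb E\,e^{\kappa\Gamma}\le\mathbb E\exp\Big(2\kappa\max_{f\in\mathcal F}\sum_i\xi_i\big(r_ih_i-|f_i|/4\big)\Big).$$

**Comparison with Gaussians.** Let $a=2\sqrt{2/\pi}\ge5/4$. The map $f_i\mapsto h_i$ is $a$-Lipschitz and vanishes at zero. So for any bounded function $\psi$ on $\mathcal F$, the pair $\sup_f(\psi\pm h_i)$ has sum and maximum no larger than those of the pair $\sup_f(\psi\pm af_i)$. A convex increasing function therefore has no larger average on the first pair than on the second. This lets us replace each $r_ih_i$ by $ar_if_i$, one index at a time.

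For a standard Gaussian $g_i$ with sign $r_i$, we have $\mathbb E[2g_i\mid r_i]=ar_i$. Jensen's inequality now gives $\mathbb E\,e^{\kappa\Gamma}\le\mathbb E\,e^{4\kappa\Gamma'}$, where

$$\Gamma'=\max_{f\in\mathcal F}\sum_i\xi_i\big(g_if_i-|f_i|/8\big)=\min_{\|y-g\|_\infty\le1/8}\Big\|\sum_i\xi_iy_iu_iu_i^T\Big\|_2.$$

**Applying Lemma 10.** Condition on $\xi$, and let $N=\sum_i\xi_i$ and $s=\|\sum_i\xi_iu_iu_i^T\|_2$. Suppose $N\ge1$, and restrict all vectors to the kept coordinates. Let $\mathcal G$ be the closed set of vectors satisfying the conclusion of Lemma 10 with $\alpha=1/16$. Write $g=g^0+v$, where $g^0$ is a nearest point of $\mathcal G$.

Since $|v_i|-1/16\le4v_i^2$, the vector $v$ is the sum of a vector of $\ell_\infty$ norm at most $1/16$ and a vector of $\ell_1$ norm at most $4\|v\|_2^2$. Adding the latter to the vector $y$ associated with $g^0$ gives

$$\Gamma'\le4\sqrt{\eta s}+64\eta\ln(8N)+4\eta\|v\|_2^2.$$

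As $\mathcal G$ has measure at least $1/2$, we have $\mathbb E\,e^{\|v\|_2^2/32}\le2$. Hence

$$\mathbb E\big[e^{4\kappa\Gamma'}\mid\xi\big]\le6\sqrt{N+1}\;e^{16\kappa\sqrt{\eta s}},$$

and this also holds when $N=0$.

**Final step.** At the minimizer defining $\Gamma$, we have $1+x_i\ge1/2$. Together with $\sum_ip_iu_iu_i^T\preceq I$, this gives $s\le2(1+\Gamma)$. Therefore

$$16\sqrt{\eta s}\le23\sqrt\eta+\Gamma/2+256\eta.$$

By Cauchy–Schwarz and $\mathbb EN\le c$,

$$\mathbb E\,e^{\kappa\Gamma}\le6\,e^{1/2+23\kappa\sqrt\eta}\,\sqrt{c+1}\,\big(\mathbb E\,e^{\kappa\Gamma}\big)^{1/2}.$$

The expectation is finite because $\Gamma$ takes finitely many values. So $\mathbb E\,e^{\kappa\Gamma}\le100(c+1)e^{46\kappa\sqrt\eta}$, and Markov's inequality completes the proof. ∎
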